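# Why Transformers Select Causal Parents In-Context: A Square Root Replaces Data Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei et al. (2026) proved that a two-layer transformer can implement Bayesian Model Averaging (BMA) over the latent parents of a Markov chain on a tree, and that its prediction converges to the true transition law. Their proof of convergence rests on a strong data processing inequality. We replace it by a classical square-root bound on likelihood ratios, which needs only $\sqrt{ab}\le(a+b)/2$ and a geometric series. This gives three results: (1) a short, self-contained proof of the full theorem that uses no information inequality and no law of large numbers; (2) weaker hypotheses and an exponential rate of parent selection; (3) the same guarantee for the posterior in linear dynamical systems. We also show that the two limits in the theorem can be taken together when the attention scale grows fast enough, and that some such condition is necessary.

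## 1 Introduction

A transformer that sees several sequences with a common dependency graph can use them to decide which earlier token to attend to. Nichani et al. (2024) studied a fixed graph learned during training, and D'Angelo et al. (2025) studied a lag inferred from the prompt. Wei et al. (2026) let the whole tree vary between prompts. Their main theorem (Theorem 1, completed by their Theorem 2) constructs a transformer whose attention computes the posterior over parents, concentrates on the true parent, and yields the correct next-token law.

**The Cost of the Existing Proof.** The construction is short, and most of the work goes into concentration. Wei et al. first show that a token has strictly more mutual information with its parent than with any other predecessor. This step uses lowest common ancestors, time-inhomogeneous reverse kernels, and two contraction lemmas of Nichani et al. (2024). They then pass from mutual information to expected log-likelihood and apply the law of large numbers. We ask:

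*Can the true parent be identified without tracking information along the tree?* $\qquad(\star)$

**Our Approach.** The posterior weight of a candidate is at most the square root of its likelihood ratio against the true parent. This square root is a product of independent factors, one per example. By the AM–GM inequality, each factor has mean less than one, unless the candidate makes exactly the same predictions as the parent. So every candidate either loses its weight geometrically or does no harm. Its location in the tree plays no role.

**Main Contributions.** **(1) Elementary Proof:** We prove Theorems 1 and 2 of Wei et al. for their unmodified construction. The complete argument is Appendices C.1–C.4, and it invokes no result from the cited papers. **(2) Stronger Guarantee:** Convergence of the prediction needs only a positive kernel, which the construction already requires. Parent recovery needs no lower bound on the marginals and holds at an exponential rate. **(3) Extensions:** The same bound handles a finite attention scale and continuous states. The main proof does not depend on these extensions.

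## 2 Preliminary

### 2.1 Task Setup

**Markov Chain.** Tokens lie in $\mathcal V=\{e_1,\dots,e_d\}$, the one-hot vectors of $\mathbb R^d$. A tree $\mathcal G$ is drawn by choosing $\mathrm{pa}(i)$ uniformly from $[i-1]$, independently for $i=2,\dots,H$. Given $\mathcal G$, a sequence has law

$$\mathbb P(x_{1:H}\mid\mathcal G)=\mu(x_1)\prod_{i=2}^H\pi(x_i\mid x_{\mathrm{pa}(i)}).\tag{1}$$

The root law $\mu$ is fixed and arbitrary. The kernel $\pi$, also viewed as the matrix $\pi[s,t]=\pi(t\mid s)$, has positive entries, as it must for the weight matrix $\log\pi$ to be finite.

The context consists of $L$ independent examples $x^1,\dots,x^L$ from Eq. (1). They are followed by a query $x^*$, which may be any sequence of positive probability under Eq. (1). There are finitely many queries, so our limits are uniform in $x^*$, and the query may be redrawn for each $L$.

**Goal: Identifying the Parent.** Fix a position $h\in\{2,\dots,H\}$ and write $p=\mathrm{pa}(h)$. For each candidate $j<h$, put

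$$\Lambda_j=\prod_{l=1}^L\pi(x_h^l\mid x_j^l),\qquad B_j^L=\frac{\Lambda_j}{\sum_{i<h}\Lambda_i}.\tag{2}$$

These are the BMA weights, as Wei et al. observed.

**Lemma 1.** *The posterior of the parent is $\mathbb P(\mathrm{pa}(h)=j\mid x^1,\dots,x^L)=B_j^L$.*

Appendix C.2 gives the proof. Outside this lemma, all probabilities are conditional on an arbitrary fixed $\mathcal G$.

### 2.2 Model Architecture

We restate the model in Eqs. (5)–(7) of Wei et al. Let $\sigma$ denote softmax, and let $\beta>0$ be the attention scale.

**First Layer.** There are $L$ heads with relative positional embeddings. From position $i$ of the query, head $k$ gives the context token $x^l_{i'}$ the score

$$w^k_i(l,i')=\beta\,(2\cdot\mathbf 1_{[i'=i]}-1)+\beta\,(2\cdot\mathbf 1_{[l=L+1-k]}-1).\tag{3}$$

Its output $u_i^k$ is the average of the $LH$ context tokens under the weights $\sigma(w_i^k)$.

**Second Layer.** There is one head. Its key-query matrix is block diagonal with $L$ copies of $W=\log\pi$, taken entrywise. Its scores and attention weights at position $h$ are

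$$S_j=\sum_{k=1}^L(u_j^k)^\top W u_h^k,\qquad \mathcal A_j=\frac{e^{S_j}}{\sum_{i<h}e^{S_i}},\qquad j<h.\tag{4}$$

The value matrix satisfies $\sigma(W_{OV})=\pi$ row by row. Each row of $W_{OV}$ is therefore the corresponding row of $\log\pi$ plus a constant. Softmax ignores such constants, so the predicted distribution is

$$f_{\beta,L}=\sigma\Big(\sum_{j<h}\mathcal A_j\,W_{OV}^\top x_j^*\Big)=\sigma\Big(\sum_{j<h}\mathcal A_j\log\pi(\cdot\mid x_j^*)\Big).\tag{5}$$

## 3 Why Does the Transformer Find the Causal Parent?

### 3.1 The Construction Implements BMA and Predicts Correctly

**Theorem 1.** *For every $L$ and every context, the second layer converges to BMA:*

$$\lim_{\beta\to\infty}\mathcal A_j=B_j^L,\qquad j<h.\tag{6}$$

*Moreover, almost surely, for every query,*

$$\lim_{L\to\infty}\lim_{\beta\to\infty}f_{\beta,L}=\pi(\cdot\mid x_p^*).\tag{7}$$

*Proof Sketch.* As in Wei et al., each first-layer head copies one example, so $S_j\to\log\Lambda_j$. This gives Eq. (6). By Lemma 2 below, the only candidates that keep any weight predict exactly as the parent does. This gives Eq. (7). The details are in Appendix C.1. $\square$

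Wei et al. write the limit in Eq. (7) as $\lim_{\beta,L\to\infty}$, and their proof takes it in the order displayed here. Section 3.3 treats simultaneous limits.

### 3.2 Theoretical Guarantee of Parent Selection

Call $j<h$ a *twin* if $\pi(\cdot\mid x_j)=\pi(\cdot\mid x_p)$ almost surely under Eq. (1). In particular, $p$ is a twin.

**Lemma 2** (Square-Root Bound). *If $j$ is not a twin, then*

$$\kappa_j:=\mathbb E\sum_{s\in\mathcal V}\sqrt{\pi(s\mid x_j)\,\pi(s\mid x_p)}<1\qquad\text{and}\qquad\mathbb E B_j^L\le\kappa_j^L.$$

*Consequently, $B_j^L\to0$ almost surely.*

Appendix C.3 gives the proof. To recover the index $p$ itself, it remains to rule out other twins.

**Theorem 2.** *Suppose $x_h$ and $x_p$ are not independent, that is, $I(x_h;x_p)>0$. Then $p$ is the only twin. Hence $\mathbb E[1-B_p^L]\le\sum_{j\ne p}\kappa_j^L$ decays exponentially, and almost surely*

$$\lim_{L\to\infty}\lim_{\beta\to\infty}\mathcal A_j=\mathbf 1_{[j=p]},\qquad j<h.\tag{8}$$

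Appendix C.4 gives the proof. Theorem 2 of Wei et al. assumes a positive kernel, $I(x_h;x_p)>0$, and a positive lower bound on the marginals. It is therefore a special case.

> **Takeaway 1.** It suffices to compare two rows of $\pi$. How the candidate is connected to the parent in the tree is irrelevant.

### 3.3 Can the Two Limits Be Taken Together?

**Proposition 1** (Order of Limits).

*(i) There is a constant $C$, depending only on the law in Eq. (1), such that $f_{\beta_L,L}\to\pi(\cdot\mid x_p^*)$ almost surely along every deterministic sequence $\beta_L\ge\frac12\log L+C$. Under the hypothesis of Theorem 2, also $\mathcal A_p\to1$ almost surely.*

*(ii) There is a chain satisfying all the hypotheses of Wei et al. for which both conclusions fail along $\beta_L=\frac14\log L$.*

Appendix C.5 gives the proof. By part (ii), Eq. (7) cannot be read as an unrestricted double limit.

> **Takeaway 2.** An attention scale logarithmic in $L$ suffices, but an arbitrary divergent scale does not.

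## 4 Dynamical System Extension: From Sums to Integrals

Wei et al. also consider the system $x_i=\rho Q^\top x_{\mathrm{pa}(i)}+\sqrt{1-\rho^2}\,\eta_i$. Here $Q$ is orthogonal, $0<|\rho|<1$, and $x_1,\eta_2,\dots,\eta_H$ are independent standard Gaussian vectors. They note that the consistency of BMA extends to this setting by checking the equality case of data processing. Our argument applies directly, with $\pi$ denoting the Gaussian transition density.

**Proposition 2.** *In the dynamical system, $B_p^L\to1$ almost surely, and $\mathbb E[1-B_p^L]$ decays exponentially in $L$.*

Appendix C.6 gives the proof. The statement concerns the posterior only, since Wei et al. (Proposition 2) show that their architecture cannot represent it exactly in this setting.

## References

Bhattacharyya, A. (1943). On a measure of divergence between two statistical populations defined by their probability distributions. *Bulletin of the Calcutta Mathematical Society*, 35, 99–109.

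Birgé, L. (2014). About the non-asymptotic behaviour of Bayes estimators. arXiv:1402.3695.

Chen, S., Lin, Z., Polyanskiy, Y., and Rigollet, P. (2025). Critical attention scaling in long-context transformers. arXiv:2510.05554.

D'Angelo, F., Croce, F., and Flammarion, N. (2025). Selective induction heads: How transformers select causal structures in context. *ICLR*. arXiv:2509.08184.

D'Angelo, F., and Flammarion, N. (2026). Transformers learn latent mixture models in-context via mirror descent. arXiv:2604.10848.

Feder, M., and Urbanke, R. (2026). Learning source structure: Bayesian prediction with transformers. arXiv:2610.18725.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, 49, 214–224.

Nichani, E., Damian, A., and Lee, J. D. (2024). How transformers learn causal structure with gradient descent. *ICML*. arXiv:2402.14735.

Veličković, P., Perivolaropoulos, C., Barbero, F., and Pascanu, R. (2024). Softmax is not enough (for sharp size generalisation). arXiv:2410.01104.

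Walker, S. (2004). New approaches to Bayesian consistency. *Annals of Statistics*, 32, 2028–2043.

Wei, J., Chen, S., He, J., and Yang, Z. (2026). How transformers learn causal structures in-context: Explainable mechanism meets theoretical guarantee. *ICLR*.

## A Notation and Related Work

**Notation.** We write $[n]=\{1,\dots,n\}$. On tokens, subscripts index positions and superscripts index examples. A token without a superscript belongs to a generic sample from Eq. (1). The dependence of $\Lambda_j$ on $L$, and of $u_i^k$, $S_j$ and $\mathcal A_j$ on $(\beta,L)$, is suppressed.

**Related Work.** The task, the construction, Lemma 1, the copying argument, and the original forms of Theorems 1 and 2 are due to Wei et al. (2026). Theirs is the only earlier proof of these theorems that we know. Their use of data processing follows Nichani et al. (2024), where mutual information arises from the training gradient. In the present task the kernel is already stored in the weights, so likelihoods can be compared directly. D'Angelo et al. (2025) give a three-layer construction that selects a single lag and converges to the maximum likelihood solution. D'Angelo & Flammarion (2026) and Feder & Urbanke (2026) compare transformers with Bayesian predictors on other families of sources.

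The square-root method is classical, and we claim no novelty for it. The number $\kappa_j$ is an averaged Hellinger affinity, or Bhattacharyya (1943) coefficient. Its multiplicativity over independent samples underlies the theorem of Kakutani (1948). Walker (2004) and Birgé (2014, Section 2) use square roots of likelihood ratios to prove posterior concentration, and Birgé's treatment of countable models is the closest to Lemma 2. Our contribution is to apply the bound conditionally on the preceding tokens and to settle its equality case by a support argument. Together these steps remove the information-theoretic part of the original proof.

The dispersion of softmax on long inputs and its logarithmic remedy are known in other settings (Veličković et al., 2024; Chen et al., 2025). Proposition 1 works out their effect on this construction.

## B Conclusion

The guarantee of Wei et al. follows from copying, Bayes' rule, and the AM–GM inequality. Contraction coefficients, reverse kernels, paths in the tree, and the law of large numbers are all unnecessary for it. The shorter proof also uses fewer hypotheses and gives a rate.

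**Limitations and Future Work.** Like the original theorem, our results concern constructed weights and do not show that training finds them. We do not reprove the mutual information inequality of Wei et al., which the theorem no longer needs, or their separate result on gradients at initialization.

## C Proofs

### C.1 Proof of Theorem 1

*Proof.* In Eq. (3), the token $x_i^{L+1-k}$ has score $2\beta$, and every other token has score at most $0$. Hence $u_i^k\to x_i^{L+1-k}$ as $\beta\to\infty$. Since tokens are one-hot,

$$S_j\longrightarrow\sum_{l=1}^L\log\pi(x_h^l\mid x_j^l)=\log\Lambda_j.$$

Taking the softmax gives Eq. (6), and Lemma 1 identifies the limit as the posterior.

The argument of the last softmax in Eq. (5) therefore tends to

$$\sum_{j<h}B_j^L\log\pi(\cdot\mid x_j^*)=\log\pi(\cdot\mid x_p^*)+\sum_{j<h}B_j^L\big[\log\pi(\cdot\mid x_j^*)-\log\pi(\cdot\mid x_p^*)\big].$$

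If $j$ is a twin, its bracket is zero, because $x^*$ has positive probability. Otherwise the bracket is bounded, and $B_j^L\to0$ almost surely by Lemma 2. So the expression tends to $\log\pi(\cdot\mid x_p^*)$ as $L\to\infty$. Applying $\sigma$ gives Eq. (7). $\square$

The two lemmas used above are proved next.

### C.2 Proof of Lemma 1

*Proof.* The prior on trees is uniform. By Eq. (1), the posterior of $\mathcal G$ is therefore proportional to

$$\prod_{i=2}^H\Big(\prod_{l=1}^L\pi(x_i^l\mid x^l_{\mathrm{pa}(i)})\Big).$$

The $i$-th factor depends on $\mathcal G$ only through $\mathrm{pa}(i)$. So the parents are independent under the posterior, and the probability of $\mathrm{pa}(h)=j$ is proportional to $\Lambda_j$. $\square$

### C.3 Proof of Lemma 2

*Proof.* By the AM–GM inequality,

$$\sum_s\sqrt{\pi(s\mid x_j)\,\pi(s\mid x_p)}\le\sum_s\frac{\pi(s\mid x_j)+\pi(s\mid x_p)}2=1,$$

with equality only when the two rows agree. Since $j$ is not a twin, they differ with positive probability. Thus $\kappa_j<1$.

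Next, $B_j^L\le1$ gives $B_j^L\le\sqrt{B_j^L}\le\sqrt{\Lambda_j/\Lambda_p}$. The examples are independent, and $x_h$ has law $\pi(\cdot\mid x_p)$ given $x_{1:h-1}$. Hence

$$\mathbb E B_j^L\le\mathbb E\sqrt{\frac{\Lambda_j}{\Lambda_p}}=\bigg(\mathbb E\sum_s\pi(s\mid x_p)\sqrt{\frac{\pi(s\mid x_j)}{\pi(s\mid x_p)}}\bigg)^{L}=\kappa_j^L.\tag{9}$$

So $\sum_L B_j^L$ has finite expectation. It is then finite almost surely, and its terms tend to zero. $\square$

### C.4 Proof of Theorem 2

*Proof.* Because $\pi$ is positive, the support of Eq. (1) is the product set $\operatorname{supp}(\mu)\times\mathcal V^{H-1}$. Suppose $j\ne p$ is a twin, and fix a possible value $t$ of $x_j$. Every possible value $s$ of $x_p$ occurs together with $x_j=t$ with positive probability, so $\pi(\cdot\mid s)=\pi(\cdot\mid t)$. The law of $x_h$ given $x_p=s$ then does not depend on $s$. This makes $x_h$ and $x_p$ independent, contrary to the hypothesis.

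Thus Lemma 2 applies to every $j\ne p$. Summing over these $j$ gives the rate, and Eq. (6) gives Eq. (8). $\square$

This completes the proof of the main theorem. The remaining subsections prove the extensions.

### C.5 Proof of Proposition 1

*Proof.* (i) Let $M=\max_{s,t}|\log\pi(t\mid s)|$ and $\beta\ge\frac12\log L+C$ with $C>0$. By Eq. (3), each head gives the tokens other than its target a total weight of at most

$$LHe^{-2\beta}\le He^{-2C}=:\varepsilon.$$

Hence $(u_j^k)^\top Wu_h^k$ is an average of numbers in $[-M,0]$ that puts weight at least $1-2\varepsilon$ on $\log\pi(x_h^l\mid x_j^l)$, where $l=L+1-k$. Summing over $k$ gives $|S_j-\log\Lambda_j|\le2M\varepsilon L$ for every $j<h$. Therefore

$$\mathcal A_j\le\sqrt{\mathcal A_j}\le e^{(S_j-S_p)/2}\le e^{2M\varepsilon L}\sqrt{\Lambda_j/\Lambda_p}.$$

By Eq. (9), $\mathbb E\mathcal A_j\le(e^{2M\varepsilon}\kappa_j)^L$. Choose $C$ so large that $e^{2M\varepsilon}\kappa_j<1$ for every non-twin $j$. These expectations are then summable in $L$, so $\mathcal A_j\to0$ almost surely for every non-twin. The final steps of Appendices C.1 and C.4 now apply with $\mathcal A_j$ in place of $B_j^L$.

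(ii) Take $d=2$, $H=h=3$, the path $1\to2\to3$, and

$$\pi=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix},\qquad\mu=(3/4,\,1/4).$$

The marginals are $\mu_1=(\frac34,\frac14)$, $\mu_2=(\frac58,\frac38)$ and $\mu_3=(\frac9{16},\frac7{16})$. The kernel and the marginals are positive, and neither $x_2$ nor $x_3$ is independent of its parent. So the hypotheses of Wei et al. hold.

Let $e^{2\beta}=\sqrt L$. The score in Eq. (3) is a sum of two terms, so the weights of a head factor into a law on positions and a law on examples. The first gives the target position mass $\sqrt L/(\sqrt L+2)\to1$. The second is a mixture of the uniform law and a point mass, in which the point mass has weight $(\sqrt L-1)/(\sqrt L+L-1)\to0$. Thus $u_i^k-\frac1L\sum_l x_i^l\to0$ uniformly in $k$.

By the strong law of large numbers, $u_i^k\to\mu_i$ almost surely, uniformly in $k$. Since $W=(\log3)I-(\log4)\mathbf 1\mathbf 1^\top$,

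$$\frac{S_1-S_2}{L}\longrightarrow(\mu_1-\mu_2)^\top W\mu_3=\frac{\log3}{64}>0.$$

So $\mathcal A_1\to1$ almost surely, although the parent is $2$. The prediction tends to $\pi(\cdot\mid x_1^*)$. This is wrong whenever $x_1^*\ne x_2^*$, an event of probability $1/4$. $\square$

### C.6 Proof of Proposition 2

*Proof.* The proofs of Lemmas 1 and 2 hold for positive densities, with integrals in place of sums over $s$. If $j$ is a twin, the Gaussian means $\rho Q^\top x_j$ and $\rho Q^\top x_p$ agree almost surely, so $x_j=x_p$ almost surely. Since $x_{1:H}$ has a joint density, this forces $j=p$. Lemma 2 therefore applies to every $j\ne p$, and summing over these $j$ proves both claims. $\square$
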